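# A Diagonal Preconditioner Can Replace Momentum in Overparameterized Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly adaptive methods such as OASIS multiply the current gradient by a bounded diagonal preconditioner and an adaptive learning rate, with no momentum term. Their known worst-case rates do not improve on gradient descent. We ask how fast an update of this form can be. For smooth convex losses of a linear model with a well-spread feature matrix, it attains Nesterov's rate $N^{-2}$ up to a factor $2^{O(\log^*N)}$, even when every preconditioner is arbitrarily close to the identity. Every smooth convex problem takes this form after a fixed linear reparametrization that multiplies the number of variables by a constant. The relevant property of the features is the one that governs real phase retrieval. For Lipschitz convex losses it is both necessary and sufficient for any speedup: with $n$ samples and $d$ generic features, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ steps if $d\le 2n-2$ and $O(\log^2(1/\varepsilon))$ steps if $d\ge 2n-1$. With a fixed learning rate, no bounded preconditioner improves on the order $1/N$.

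## 1 Introduction

This paper concerns problems of the form
$$\min_{w\in\mathbb R^d}F(w):=f(Xw),\tag{1}$$
where $X\in\mathbb R^{n\times d}$ has rank $n$ and $f$ is convex. Empirical risk minimization for an overparameterized linear model is one example. We do not assume that $f$ is separable, so (1) can also be a reparametrization of an arbitrary convex problem.

The OASIS method of Jahani et al. [1] generates iterates by
$$w_{k+1}=w_k-\eta_k\hat D_k^{-1}\nabla F(w_k),\qquad \eta_k>0,\tag{2}$$
where both the learning rate $\eta_k$ and the diagonal matrix $\hat D_k$ adapt to the trajectory. Its analysis uses two facts about the preconditioners: they change slowly, and
$$\alpha I\preceq\hat D_k\preceq\Gamma I,\qquad \chi:=\Gamma/\alpha.\tag{3}$$
The resulting bounds deteriorate as $\chi$ grows, and the authors observe that theory gives such methods no advantage over gradient descent (GD).

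We ask whether this is a limitation of the update itself. **What is the best rate attainable by (2)–(3), for a fixed $\chi>1$, when the two adaptive components cooperate?** The restriction appears severe. Every coordinate must move against its current partial derivative, and for $\chi=1.01$ all coordinatewise learning rates must agree to within one percent.

The answer depends on the row space $V$ of $X$ through its *overlap*
$$\rho:=\min\{\|g\odot e\|_1:\ g,e\in V,\ \|g\|=\|e\|=1\}\in[0,1].\tag{4}$$
Our contributions are the following.

- ***Acceleration by Diagonal Scaling.*** If $\rho>0$ and $\chi>1$, the last iterate of (2) can converge at rate $2^{O(\log^*N)}/N^2$ on smooth convex losses (Theorem 4.5). The constant depends only on $\rho$ and $\chi$.
- ***All Smooth Convex Functions.*** One matrix $X$ with $d=O(n)$ works for every $f$ and gives a dimension-free bound (Corollary 4.6). Up to the iterated-logarithm factor, this is optimal among first-order methods. The best exponent we know of for adaptive learning rates alone is $51/40$ [12].
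- ***A Sharp Threshold.*** For Lipschitz convex losses, $\rho>0$ gives polylogarithmic complexity, while $\rho=0$ rules out any improvement on the order $N^{-1/2}$ (Theorem 4.9). For generic $X$ the transition is at $d=2n-1$.
- ***Necessity of the Adaptive Learning Rate.*** With a fixed learning rate, the worst-case error is $\Omega(1/(\chi N))$ (Theorem 4.10).

These are results about the update (2). Our preconditioner is not the Hessian estimate of OASIS, and we do not claim that OASIS itself is accelerated.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\odot$ is the entrywise product, and $\operatorname{sgn}(0)=1$. The orthogonal projector onto $V$ is $\Pi$. We write $\log^*N$ for the number of applications of $\log_2$ needed to bring $N$ down to at most $1$.

## 2 Related Work

**Preconditioned Gradient Methods.** OASIS combines a Hessian diagonal estimate with the learning rate of Malitsky and Mishchenko [2]. Later analyses under (3) also treat $\chi$ as a cost [3], and obtain acceleration by adding momentum to the update [4]. Online scaling [5] learns a preconditioner that competes with the best fixed one. Cautious optimizers [6] mask a momentum step so that it agrees in sign with the gradient, but the implied scaling does not satisfy (3).

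**Acceleration by Learning Rates.** For $\chi=1$, Chebyshev steps accelerate GD on quadratics [13]. On general smooth convex functions, predetermined schedules attain the silver rate $N^{-\log_2(1+\sqrt2)}\approx N^{-1.2716}$ [7, 8]. After the lower bounds in [9, 10], this rate was shown to be sharp for such schedules [11]. Adaptive scalar steps improve the exponent to $51/40$ [12]. The optimal exponent for general first-order methods is $2$ [14, 15].

**Ideas Used Here.** Lemma A.2 is the standard estimate-sequence argument for inexact proximal steps [14, 16, 17]. Applying it around an inner solver is the idea of Catalyst [18]. Line-search versions of Nesterov's method already replace an exact query point by an inner-product condition [19]. The contraction in Lemma 4.4 is the classical angle argument for subgradient steps [20]. Lemma 4.3 is known in phase retrieval [21, 22], and Theorem 4.9(1) uses the center-of-gravity method [23].

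To our knowledge, the new elements are steering by signs, its connection with phase retrieval, and the nesting that makes its cost almost constant.

## 3 Tack

We call the method Tack, since it approaches a target by zigzagging along the permitted directions. Throughout this section $\rho>0$, and $F$ is scaled so that its gradient is $1$-Lipschitz. Put
$$\theta=\frac{\chi-1}{\chi+1},\qquad \sigma=\frac{\theta\rho}{2},\qquad \tau(\xi)=\lceil4\sigma^{-2}\ln(1/\xi)\rceil .$$
Let $K$ be the least integer $K\ge3$ with $K\ge60\sigma^{-2}\ln K$. Since $\sigma<1/2$, we have $K\ge60\sigma^{-2}\ge240$. Also $K=O(\sigma^{-2}\ln(1/\sigma))$.

Because $F=F\circ\Pi$, all gradients lie in $V$. In the algorithms and their analysis, **each iterate is identified with its projection onto $V$**. The actual parameter vector is always updated by (2).

### 3.1 Steering with Signs

Let $w$ be the current iterate and $y\in V$ a target. Write $g=\nabla F(w)$ and $e=w-y$. We call $w$ *blocked for $y$* if
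$$\langle g,e\rangle\le-\sigma\|g\|\|e\|.\tag{5}$$
This includes the cases $g=0$ and $e=0$. If $w$ is not blocked, a *tack toward $y$* is the step (2) with
$$\hat D^{-1}=I+\theta\operatorname{diag}(\operatorname{sgn}(g\odot e)),\qquad \eta=\frac{\sigma\|e\|}{4\|g\|}.\tag{6}$$
All other steps use $\hat D=I$. Thus (3) holds with $\alpha=1/(1+\theta)$ and $\Gamma=1/(1-\theta)$.

The procedure **Approach**$(y,\xi)$ tacks toward $y$ until the iterate is blocked or $\tau(\xi)$ tacks have been made. Either outcome is useful. In the second case the iterate is close to $y$. In the first, convexity gives $F(w)\le F(u)+\langle g,y-u\rangle$ for all $u$, which is the inequality an accelerated method needs from a query at $y$.

### 3.2 Nested Routines

Approaching every query point of Nesterov's method to high precision would cost a logarithmic factor. We avoid this by nesting routines so that a requested precision is paid for only once, at the start of a call.

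A routine has a *strength* $\lambda$, and takes a center $y$ and a precision $\xi\in(0,1/9]$. It moves the iterate and returns a vector. Every routine begins as follows.

> **Opening.** Run Approach$(y,\xi)$. Let $\bar w$ be the resulting iterate, $\bar g=\nabla F(\bar w)$ and $\Delta=\|\bar w-y\|$. If $\bar w$ is blocked for $y$ and $2\lambda\|\bar g\|\le\sigma\Delta$, the routine stops and returns $\bar g$.

> **Algorithm 1: Base** (strength $K/4$)
> 1. Perform the opening, and set $y_0=y$.
> 2. For $j=0,\dots,K-1$:
>    - Tack toward $y_j$ until the iterate is blocked for $y_j$ or the entire loop has made $\tau(K^{-6})$ tacks. Call the iterate $z_j$, and set $g_j=\nabla F(z_j)$.
>    - Step to $z_j^+=z_j-g_j/2$, and set $y_{j+1}=y_j-g_j/2$.
> 3. Set $\bar z=K^{-1}\sum_jz_j^+$. Run Approach$(\bar z,K^{-6})$, ending at $\tilde z$.
> 4. Step to $\tilde z-\nabla F(\tilde z)$, and return $K^{-1}\sum_jg_j$.

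Given a routine $\mathcal R$ of strength $\lambda$, define
$$a_t=\frac{\lambda t}2,\quad A_t=\frac{\lambda t(t+1)}4,\quad y_t=\frac{A_{t-1}x_{t-1}+a_tv_{t-1}}{A_t},\quad v_t=v_{t-1}-a_tg_t.\tag{7}$$

> **Algorithm 2: Nest**$[\mathcal R,B,U]$ (strength $\Lambda=\lambda B^2/8$)
> 1. Perform the opening with strength $\Lambda$. Set $x_0=\bar w$ and $v_0=y$.
> 2. For $t=1,\dots,B$: form $y_t$ by (7) and call $\mathcal R(y_t,U^{-15})$. Let $x_t$ be the resulting iterate and $g_t$ the returned vector. Form $v_t$ by (7).
> 3. Return $(y-v_B)/A_B$.

### 3.3 Parameters and Complexity of Tack

Let $\mathcal R_0=\mathrm{Base}$, $U_0=K^3$ and $T_0=3K$. For $l\ge0$ set
$$\mathcal R_{l+1}=\mathrm{Nest}[\mathcal R_l,U_l,U_l],\qquad T_{l+1}=2U_lT_l,\qquad U_{l+1}=2^{U_l}.$$
Given a horizon $N\ge2T_0$, choose $l$ with $2T_l\le N<2T_{l+1}$, and put $B=\min\{U_l,\lfloor N/(2T_l)\rfloor\}$. **Tack** runs $\mathrm{Nest}[\mathcal R_l,B,U_l](w_0,1/9)$ and spends any remaining steps on GD with unit learning rate. If $N<2T_0$, it uses only GD.

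Each step costs one gradient, at most one multiplication by $\Pi$, and vector operations. The method stores $O(\log^*N)$ vectors, which affect the iterate only through the signs and the learning rate in (6). It needs $N$, the smoothness constant, $\Pi$, and $\rho$ or any positive lower bound on it. It uses no function values and no bound on the distance to a minimizer.

## 4 Theoretical Analysis

We treat adaptive learning rates first and fixed ones afterwards. All proofs are in Appendix A.

**Assumption 4.1 (Convex).** The function $F$ in (1) is convex and attains its minimum $F^*$ at a point $w^*$ with $\|w_0-w^*\|\le R$.

**Assumption 4.2 ($L$-smooth).** The gradient of $F$ is $L$-Lipschitz.

**Lemma 4.3 (Overlap).**

1. We have $\rho>0$ if and only if, in every partition of the columns of $X$ into two sets, one set spans $\mathbb R^n$. This fails if $d\le2n-2$. It holds if $d\ge2n-1$ and every $n$ columns are independent.
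2. There are absolute constants $C,c>0$ such that, if $d\ge Cn$ and $X$ has independent standard Gaussian entries, then $\rho\ge1/128$ with probability at least $1-3e^{-cd}$.

**Lemma 4.4 (Contraction).** A tack toward $y$ multiplies $\|w-y\|^2$ by at most $1-\sigma^2/4$. Hence Approach$(y,\xi)$, started at $w$, ends at a point $w'$ with $\|w'-y\|\le\|w-y\|$, and either $w'$ is blocked for $y$ or $\|w'-y\|^2\le\xi\|w-y\|^2$.

### 4.1 Adaptive Learning Rate

**Smooth Convex.** The following is the main result.

**Theorem 4.5.** Suppose that Assumptions 4.1 and 4.2 hold, $\rho>0$ and $\chi>1$. For every $N\ge2$, Tack applied to $F/L$ makes $N$ steps of the form (2), with diagonal preconditioners satisfying (3), and
$$F(w_N)-F^*\le36K\cdot32^{\log^*N}\,\frac{LR^2}{N^2}.$$

**Corollary 4.6.** For each $n$ there is a matrix $X$ with $n$ orthonormal rows and $O(n)$ columns with the following property. For every convex $L$-smooth $f:\mathbb R^n\to\mathbb R$ with minimizer $u^*$, every $u_0$ and every $\chi>1$, Tack started at $w_0=X^Tu_0$ satisfies
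$$f(Xw_N)-f(u^*)\le C_\chi\,32^{\log^*N}\,\frac{L\|u_0-u^*\|^2}{N^2},$$
where $C_\chi$ depends only on $\chi$.

**Remark 4.7.**

1. When $XX^T=I$, scalar gradient steps on $F$ are exactly gradient steps on $f$, and the two first-order oracles are equivalent. The silver lower bound [11] and the $\Omega(N^{-2})$ lower bound [15] therefore both apply to the class in Corollary 4.6. The gain comes from the diagonal scaling, and the exponent $2$ is optimal.
2. Our preconditioners satisfy $\|\hat D_{k+1}-\hat D_k\|\le(1-1/\chi)\Gamma$. For any $\beta_2<1$, taking $\chi$ close to $1$ also gives the drift bound $2(1-\beta_2)\Gamma$ of [1, Lemma 4.5].
3. Without the diagonal restriction, no overparameterization is needed. Take $V=\mathbb R^d$, and replace the sign matrix in (6) by the Householder reflection sending $g/\|g\|$ to $e/\|e\|$, or by $I$ if these coincide. The same proof applies with $\rho$ replaced by $1$.

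**Strongly Convex.** Restarting gives an accelerated linear rate.

**Corollary 4.8.** In Theorem 4.5, suppose also that $F$ is $\mu$-strongly convex on $V$, and let $\kappa=L/\mu$. Then each run of Tack with a suitable horizon $N=2^{O(\log^*(K\kappa))}\sqrt{K\kappa}$ at least halves $F-F^*$.

**Nonsmooth Convex.** Here $\nabla F(w)$ denotes the subgradient returned by an oracle. In this setting the overlap condition is exact.

**Theorem 4.9.** Fix $X$ and $\chi>1$, and consider $G$-Lipschitz functions satisfying Assumption 4.1.

1. If $\rho>0$ and $0<\varepsilon\le GR$, a method of the form (2)–(3) with diagonal preconditioners attains $\min_{k\le N}F(w_k)-F^*\le\varepsilon$ with
$$N=O\big(n\sigma^{-2}\ln^2(4nGR/\varepsilon)\big).$$
2. If $\rho=0$ and $N\ge\chi$, there are a function, a starting point and a subgradient oracle such that every sequence of the form (2)–(3) with diagonal preconditioners satisfies
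$$\min_{k\le N}F(w_k)-F^*\ge\frac{GR}{21\sqrt{\chi^3N}}.$$

Part 2 holds even if the learning rates and preconditioners are chosen with full knowledge of $F$. Its dependence on $N$ matches the plain subgradient method.

### 4.2 Fixed Learning Rate

**Theorem 4.10.** Fix $X$, $L$, $R$, $N$ and $\chi\ge1$, and allow non-diagonal symmetric preconditioners.

1. For all $\eta,\alpha,\Gamma$ with $\Gamma/\alpha=\chi$, there is an instance satisfying Assumptions 4.1 and 4.2 on which every sequence (2)–(3) with $\eta_k=\eta$ has
$$F(w_N)-F^*\ge\frac{LR^2}{11\chi N}.$$
2. Under the same assumptions, some method (2)–(3) with a fixed learning rate guarantees
$$F(w_N)-F^*=O\Big(\frac{LR^2}{\chi N}+\frac{LR^2}{N^2}\Big).$$

Thus a fixed learning rate requires $\chi$ of order $N$ to reach Nesterov's rate, while an adaptive one nearly reaches it for every $\chi>1$.

## 5 Final Remarks

In overparameterized models, an adaptive learning rate and an almost constant diagonal preconditioner can together do the work of momentum. The construction is theoretical: its constants are large, it assumes exact gradients, and we report no experiments.

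Three questions remain open: (1) whether the factor $2^{O(\log^*N)}$ can be removed; (2) what diagonal preconditioning can achieve on smooth losses when $\rho=0$, for example when $X=I$, since Theorem 4.9(2) uses a nonsmooth loss; and (3) whether the steering survives stochastic gradients.

## Appendix A Theoretical Results and Proofs

In the smooth case we take $L=1$ and repeatedly use
$$F(w-h\nabla F(w))\le F(w)-h(1-h/2)\|\nabla F(w)\|^2.\tag{8}$$

### A.1 Proof of Lemma 4.3

(1) We have $\rho=0$ exactly when there are nonzero $a,b\in\mathbb R^n$ with $X^Ta\odot X^Tb=0$. This says that every column lies in $a^\perp$ or $b^\perp$, that is, the columns split into two non-spanning sets. If $d\le2n-2$, they split into two sets of size at most $n-1$. If $d\ge2n-1$, every partition has a part of size at least $n$.

(2) We use two standard facts [24].

- For a class of sets of VC dimension $v$ and $d$ independent samples, all empirical frequencies are within $O(\sqrt{v/d})+t$ of the true probabilities, except with probability $e^{-2dt^2}$.
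- We have $\|X\|\le\sqrt d+\sqrt n+t$, except with probability $2e^{-c't^2}$.

The sets $\{x:|\langle a,x\rangle|\ge1/4\}$, for unit $a$, form a class of VC dimension $O(n)$. Each has Gaussian measure greater than $0.8$. So, with the stated probability, each contains at least $3d/4$ columns and $\|X\|\le2\sqrt d$.

For unit $a,b$, at least $d/2$ columns then lie in both sets. Hence $\|X^Ta\odot X^Tb\|_1\ge d/32$, while $\|X^Ta\|\|X^Tb\|\le4d$. ∎

### A.2 Proof of Lemma 4.4

The projected iterate moves by $-\eta p$, where $p=\Pi\hat D^{-1}g$ and $\|p\|\le2\|g\|$. Since $g,e\in V$ and $w$ is not blocked,
$$\langle p,e\rangle=\langle g,e\rangle+\theta\|g\odot e\|_1\ge(-\sigma+\theta\rho)\|g\|\|e\|=\sigma\|g\|\|e\|.$$
Therefore
$$\|e-\eta p\|^2\le\|e\|^2-2\eta\sigma\|g\|\|e\|+4\eta^2\|g\|^2=(1-\sigma^2/4)\|e\|^2.$$
The statement about Approach follows from $(1-\sigma^2/4)^{\tau(\xi)}\le\xi$. ∎

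### A.3 Proof of Theorem 4.5

Call a routine of strength $\lambda$ a **$(\lambda,M,T)$-routine** if the following holds for every starting iterate $w$, center $y$ and $\xi\in(0,1/9]$. It makes at most $T$ steps after its opening. Its final iterate $x$ and returned vector $g$ satisfy, for some $r\ge0$:

- **(a)** $F(x)\le F(u)+\langle g,y-u\rangle-\lambda\|g\|^2-r^2+\xi\|w-y\|^2$ for all $u\in V$.
- **(b)** $\|x-y\|\le\|w-y\|+Mr$.
- **(c)** If $w$ is blocked for $y$, then $\|\nabla F(w)\|\le Mr$.

The term $r^2$ is a reserve. Properties (b) and (c) let it pay for the errors of the next level.

We first dispose of the opening, assuming $\lambda,M\ge1$. It makes at most $\tau(\xi)$ steps, and $\Delta\le\|w-y\|$. If $w$ is blocked, it makes no step, so $\bar w=w$.

If the routine stops in the opening, convexity and (5) give
$$F(\bar w)\le F(u)+\langle\bar g,y-u\rangle-2\lambda\|\bar g\|^2.$$
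Then (a)–(c) hold with $r^2=\lambda\|\bar g\|^2$. Otherwise Lemma 4.4 shows that
$$\Delta\le\sqrt\xi\,\|w-y\|,\qquad\text{or}\qquad \bar w\text{ is blocked for }y\text{ and }\Delta\le2\lambda\|\bar g\|/\sigma.\tag{9}$$
Only this case needs to be considered below.

**Lemma A.1.** Base is a $(K/4,K^3,3K)$-routine.

*Proof.* After the opening it makes at most
$$K+1+2\tau(K^{-6})\le K+3+48\sigma^{-2}\ln K\le3K$$
steps. Put $H^2=K^{-1}\sum_j\|g_j\|^2$ and $e_j=z_j-y_j$.

*The loop.* A gradient step moves the iterate and the target by the same vector, and each tack contracts their difference. Thus $\|e_j\|\le\Delta$, and either $\langle g_j,e_j\rangle\le0$ or $\|e_j\|\le K^{-3}\Delta$. In both cases
$$\langle g_j,e_j\rangle\le\tfrac1{16}\|g_j\|^2+4K^{-6}\Delta^2.$$
By convexity and (8),
$$F(z_j^+)\le F(u)+\langle g_j,y-u\rangle+\langle g_j,y_j-y\rangle+\langle g_j,e_j\rangle-\tfrac38\|g_j\|^2.$$
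Since $y_j-y=-\frac12\sum_{i<j}g_i$, the returned vector $g$ satisfies
$$K^{-1}\sum_j\langle g_j,y_j-y\rangle=-\tfrac K4\|g\|^2+\tfrac14H^2.$$
Averaging over $j$ and applying Jensen's inequality gives
$$F(\bar z)\le F(u)+\langle g,y-u\rangle-\tfrac K4\|g\|^2-\tfrac1{16}H^2+4K^{-6}\Delta^2.\tag{10}$$

*The final approach.* All $z_j^+$, and hence $\bar z$, lie within $\Delta':=\Delta+KH/2$ of $y$. Write $\tilde g=\nabla F(\tilde z)$. By Lemma 4.4, $\|\tilde z-\bar z\|\le2\Delta'$, and either $\langle\tilde g,\tilde z-\bar z\rangle\le0$ or $\|\tilde z-\bar z\|\le2K^{-3}\Delta'$. So $x=\tilde z-\tilde g$ satisfies
$$F(x)\le F(\bar z)+\langle\tilde g,\tilde z-\bar z\rangle-\tfrac12\|\tilde g\|^2\le F(\bar z)+4K^{-6}\Delta'^2-\tfrac14\|\tilde g\|^2.\tag{11}$$

*Absorbing the errors.* If $\bar w$ is blocked for $y$, then $z_0=\bar w$ and $\|\bar g\|\le\sqrt KH$. Using (9) and $1/\sigma\le\sqrt K$, we obtain in either case
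$$\Delta'\le\sqrt\xi\,\|w-y\|+K^2H.$$
The error terms in (10) and (11) therefore total at most
$$8K^{-6}\Delta'^2\le\xi\|w-y\|^2+16K^{-2}H^2\le\xi\|w-y\|^2+H^2/32.$$
This proves (a) with $r^2=(H^2+\|\tilde g\|^2)/32$. In particular $H\le6r$ and $\|\tilde g\|\le6r$. Since $\xi\le1/9$,
$$\|x-y\|\le3\Delta'+\|\tilde g\|\le\|w-y\|+(18K^2+6)r,$$
which gives (b). If $w$ is blocked, then $\|\nabla F(w)\|=\|\bar g\|\le6\sqrt Kr$, which gives (c). ∎

**Lemma A.2.** Let $\lambda>0$ and define the sequences by (7). Suppose that for $1\le t\le B$ and all $u$,
$$F(x_t)\le F(u)+\langle g_t,y_t-u\rangle-\lambda\|g_t\|^2+\delta_t.$$
Then for all $u$,
$$A_B(F(x_B)-F(u))+\tfrac12\|v_B-u\|^2\le\tfrac12\|v_0-u\|^2+\sum_{t=1}^B\Big(A_t\delta_t-\tfrac12a_t^2\|g_t\|^2\Big).$$

*Proof.* Note that $A_0=0$, $A_t=A_{t-1}+a_t$ and $a_t^2\le\lambda A_t$. Add the hypothesis at $x_{t-1}$, weighted by $A_{t-1}$, to the hypothesis at $u$, weighted by $a_t$. By the definition of $y_t$,
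$$A_tF(x_t)\le A_{t-1}F(x_{t-1})+a_tF(u)+a_t\langle g_t,v_{t-1}-u\rangle-a_t^2\|g_t\|^2+A_t\delta_t.$$
Substitute
$$a_t\langle g_t,v_{t-1}-u\rangle=\tfrac12\|v_{t-1}-u\|^2-\tfrac12\|v_t-u\|^2+\tfrac12a_t^2\|g_t\|^2$$
and sum over $t$. ∎

**Lemma A.3.** Let $\mathcal R$ be a $(\lambda,M,T)$-routine with $\lambda\ge8$. Suppose that $U\ge\max\{\lambda,M,1/\sigma\}$ and $\tau(U^{-15})\le T$. Then for every integer $1\le B\le U$, Nest$[\mathcal R,B,U]$ is a $(\lambda B^2/8,U^4,2BT)$-routine.

*Proof.* Each call of $\mathcal R$, including its opening, makes at most $2T$ steps. Let $r_t$ be the reserve of call $t$, and put
$$Q^2=\sum_{t=1}^B\Big(A_tr_t^2+\tfrac12a_t^2\|g_t\|^2\Big),\qquad\Delta_t=\|x_t-v_t\|.$$
For $1\le t\le B$ we have $1\le A_t\le U^3/2$. Hence $r_t\le Q$ and $a_t\|g_t\|\le\sqrt2Q$. Since $y_t$ lies on the segment from $x_{t-1}$ to $v_{t-1}$,
$$\|x_{t-1}-y_t\|+\|y_t-v_{t-1}\|=\Delta_{t-1}.\tag{12}$$

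*Function values.* By (a) and (12), Lemma A.2 applies with $\delta_t=-r_t^2+U^{-15}\Delta_{t-1}^2$. Substitute $v_0=y$ and $v_B=y-A_Bg$, divide by $A_B$, and use $A_B/2\ge\Lambda$. This gives
$$F(x_B)\le F(u)+\langle g,y-u\rangle-\Lambda\|g\|^2-\frac{Q^2}{A_B}+U^{-15}\sum_{t=1}^B\Delta_{t-1}^2.\tag{13}$$

*Distances.* By (b) and (12),
$$\Delta_t\le\|x_t-y_t\|+\|y_t-v_{t-1}\|+a_t\|g_t\|\le\Delta_{t-1}+(M+\sqrt2)Q.$$
Also $\Delta_0=\Delta$ and $\|v_B-y\|\le\sqrt2BQ$. Consequently, for all $t\le B$,
$$\Delta_t\le\Delta+2U^2Q\qquad\text{and}\qquad\|x_B-y\|\le\Delta+2U^2Q.\tag{14}$$
The first call starts at $\bar w$ with center $y_1=y$. If $\bar w$ is blocked for $y$, property (c) of $\mathcal R$ gives
$$\|\bar g\|\le Mr_1\le UQ.\tag{15}$$
Apply (9) with strength $\Lambda\le U^3/8$. In either case $\Delta\le\sqrt\xi\,\|w-y\|+U^5Q/4$. Hence $\Delta_t\le\sqrt\xi\,\|w-y\|+U^5Q$.

*Absorbing the errors.* The last term of (13) is at most
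$$2U^{-14}\big(\xi\|w-y\|^2+U^{10}Q^2\big)\le\xi\|w-y\|^2+\frac{Q^2}{2A_B}.$$
So (a) holds with $r^2=Q^2/(2A_B)$, and then $Q\le U^{3/2}r$. Since $U\ge8$, (14) gives (b) and (15) gives (c), both with constant $U^4$. ∎

*Proof of Theorem 4.5.* If $N<6K$, the standard bound for GD gives $F(w_N)-F^*\le R^2/(2N)\le3KR^2/N^2$. Assume from now on that $N\ge6K$.

Set $\lambda_0=K/4$, $M_0=K^3$, $\lambda_{l+1}=\lambda_lU_l^2/8$ and $M_{l+1}=U_l^4$. We claim that $\mathcal R_l$ is a $(\lambda_l,M_l,T_l)$-routine and satisfies the hypotheses of Lemma A.3 with $U=U_l$.

For $l=0$ this follows from Lemma A.1 and
$$\tau(U_0^{-15})=\lceil180\sigma^{-2}\ln K\rceil\le3K.$$
For the inductive step, Lemma A.3 gives the parameters of $\mathcal R_{l+1}$. Moreover $2^{U_l}\ge U_l^4\ge\max\{\lambda_{l+1},1/\sigma\}$, and
$$\tau(U_{l+1}^{-15})=\lceil60\sigma^{-2}U_l\ln2\rceil\le KU_l\le T_{l+1}.$$
This proves the claim. The recursions also give $T_l^2/\lambda_l=36K\cdot32^l$.

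Now take $l$ and $B$ as in Section 3.3. Then $B\ge N/(4T_l)$ and $2BT_l\le N$. The outermost call starts at its own center, so its opening makes no step and the error term in (a) vanishes. Taking $u=w^*$ in (a),
$$F(x)-F^*\le R\|g\|-\frac{\lambda_lB^2}8\|g\|^2\le\frac{2R^2}{\lambda_lB^2}\le36K\cdot32^{l+1}\frac{R^2}{N^2}.$$
The remaining GD steps do not increase $F$.

Finally, $l+1\le\log^*N$. This is clear for $l=0$. For $l\ge1$ it follows from $N\ge U_{l-1}$ and $\log^*U_{l-1}=l-1+\log^*U_0\ge l+1$. ∎

### A.4 Proofs of Corollaries 4.6 and 4.8

The overlap depends only on the row space. Orthonormalizing the rows of a matrix from Lemma 4.3(2) therefore gives $XX^T=I$ and $\rho\ge1/128$. Then $F$ is $L$-smooth, and $X^Tu^*$ is a minimizer at distance $\|u_0-u^*\|$ from $w_0$. Theorem 4.5 gives Corollary 4.6.

For Corollary 4.8, let $s=1+\log^*(K\kappa)$ and $N=\lceil12\cdot6^s\sqrt{K\kappa}\rceil$. Since $K\kappa\ge240$, we have $N\le2^{K\kappa}$, so $\log^*N\le s$. The nearest minimizer is at squared distance at most $2(F(w_0)-F^*)/\mu$. By Theorem 4.5, a run multiplies the gap by at most $72K\kappa\,32^s/N^2\le1/2$. ∎

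### A.5 Proof of Theorem 4.9

(1) All subgradients lie in $V$, and Lemma 4.4 does not use smoothness. Put
$$\gamma=\frac{\varepsilon}{4GR},\qquad T=\lceil3n\ln(1/\gamma)\rceil,\qquad\xi=(\gamma/T)^2.$$
Let $\mathcal C_0\subset V$ be the ball of radius $R$ around $w_0$. For $t=1,\dots,T$, let $y_t$ be the centroid of $\mathcal C_{t-1}$. Run Approach$(y_t,\xi)$, ending at $x_t$ with subgradient $g_t$. If $g_t=0$, then $x_t$ is optimal. Otherwise set
$$\mathcal C_t=\{u\in\mathcal C_{t-1}:\langle g_t,u-y_t\rangle\le0\}.$$

We have $y_1=w_0$, and consecutive targets are at most $2R$ apart. So each approach starts within $2RT$ of its target. Both outcomes in Lemma 4.4 then give $\langle g_t,x_t-y_t\rangle\le2\gamma GR$.

By Grünbaum's theorem, a halfspace through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume [23]. Hence $\operatorname{vol}\mathcal C_T<\gamma^n\operatorname{vol}\mathcal C_0$, and some $u\in w^*+\gamma(\mathcal C_0-w^*)$ is removed at some time $t$. For that $t$,
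$$F(x_t)\le F(u)+\langle g_t,x_t-y_t\rangle+\langle g_t,y_t-u\rangle\le F^*+4\gamma GR=F^*+\varepsilon.$$
The number of steps is at most $T\tau(\xi)=O(n\sigma^{-2}\ln^2(n/\gamma))$.

(2) By scaling, take $G=3$ and $R=1$. Since $\rho=0$, there are unit vectors $a,b\in V$ with disjoint supports. Write $p=\langle a,w\rangle$ and $q=\langle b,w\rangle$. With $s=(12\chi^3N)^{-1/2}$, define
$$F(w)=\max\{|p|+sq,\ 2|p|-2\chi^2sq\},\qquad w_0=b.$$
This is a convex function of $Xw$. It is nonnegative, vanishes at $0$, and is $3$-Lipschitz because $N\ge\chi$. The oracle returns $\operatorname{sgn}(p)a+sb$ if the first term attains the maximum, and $2\operatorname{sgn}(p)a-2\chi^2sb$ otherwise.

For diagonal $\hat D$ we have $a^T\hat D^{-1}b=0$. A step therefore acts on $p$ and $q$ with separate learning rates
$$h_1=\eta\,a^T\hat D^{-1}a,\qquad h_2=\eta\,b^T\hat D^{-1}b,\qquad h_1/\chi\le h_2\le\chi h_1.$$
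Consider the potential $\Phi=q+\chi s|p|$, which starts at $1$.

- If the first term attains the maximum, then $q\ge0$ and $|p|\le3\chi^2sq\le3\chi^2s\Phi$. After the step, $|p'|\ge h_1-|p|$ and $q'\ge q-\chi sh_1$. Hence $\Phi'\ge\Phi-2\chi s|p|\ge(1-\frac1{2N})\Phi$.
- Otherwise $|p'|\ge|p|-2h_1$ and $q'\ge q+2\chi sh_1$. Hence $\Phi'\ge\Phi$.

Thus $\Phi\ge1/2$ for all $k\le N$. Since $\chi s^2\le1$,
$$F(w_k)\ge|p|+sq\ge s\Phi\ge\frac s2\ge\frac3{21\sqrt{\chi^3N}}.\qquad∎$$

### A.6 Proof of Theorem 4.10

(1) Put $h=\eta/\Gamma$, so that $hI\preceq\eta\hat D_k^{-1}\preceq\chi hI$. Take $w_0\in V$ of norm $R$.

If $h\ge2$, let $F(w)=\frac12\|\Pi w\|^2$. Each update acts on $V$ by a symmetric operator whose eigenvalues are at most $-1$. Hence $F(w_N)\ge R^2/2$.

If $h<2$, put $s=R/(4\chi N)$. Let $F(w)$ equal $\frac12\|\Pi w\|^2$ for $\|\Pi w\|\le s$, and $s\|\Pi w\|-s^2/2$ otherwise. Every step has length at most $2\chi s=R/(2N)$, so $\|\Pi w_N\|\ge R/2$. Therefore
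$$F(w_N)\ge\frac{sR}2-\frac{s^2}2\ge\frac{3R^2}{32\chi N}\ge\frac{R^2}{11\chi N}.$$

(2) If $\chi<4$ or $N=1$, use GD. Otherwise fix $\eta$ so that $P=\eta\hat D^{-1}$ may be any symmetric matrix with spectrum in $[1/4,\chi/4]$. Let $B=\lfloor N/2\rfloor$, $\lambda=\min\{1/4,\chi/(96B)\}$ and $x_0=v_0=w_0$, and use (7).

In round $t$, put $g=\nabla F(x_{t-1})$, $e=x_{t-1}-y_t$ and $b=e-g/4$. If $\langle g,b\rangle>0$ and $4\|b\|^2\le(\chi-1)\langle g,b\rangle$, step with
$$P=\frac14I+\frac{bb^T}{\langle g,b\rangle}.$$
This matrix is admissible and $Pg=e$, so the step lands at $y_t$.

Otherwise stay at $x_{t-1}$. Since $\langle g,b\rangle>0$ implies $\|b\|\le\|e\|$, in this case
$$\langle g,e\rangle\le\frac14\|g\|^2+\frac4{\chi-1}\|e\|^2\le\frac14\|g\|^2+\frac6\chi\|e\|^2.$$

In both cases, let $g_t$ be the gradient at the resulting point, and take a unit GD step to $x_t$. By convexity and (8), Lemma A.2 applies with $\delta_t=6\|e\|^2/\chi$. By (7),
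$$A_t\delta_t\le\frac{6\lambda}\chi\|x_{t-1}-v_{t-1}\|^2.$$

Suppose that $x_i$ and $v_i$ lie within $2R$ of $w^*$ for all $i<t$. Then $\sum_{i\le t}A_i\delta_i\le96B\lambda R^2/\chi\le R^2$, and Lemma A.2 gives
$$A_t(F(x_t)-F^*)+\tfrac12\|v_t-w^*\|^2\le\tfrac32R^2.$$
So $v_t$ lies in the same ball. So does $x_t$, because $y_t$ does and a unit GD step does not increase the distance to $w^*$. By induction,
$$F(x_B)-F^*\le\frac{6R^2}{\lambda B^2}=O\Big(\frac{R^2}{\chi N}+\frac{R^2}{N^2}\Big).$$
At most $2B\le N$ steps have been used, and further GD steps do not increase $F$. ∎
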